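\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand\Prob{{\mathbb P}}
\newcommand\E{{\mathbb E}}
\newcommand\V{{\rm Var}}
\newcommand\disc{{\rm disc}}
\newcommand\inprob{\buildrel {\rm P} \over \longrightarrow}
\newcommand\convlaw{\buildrel {\rm D} \over \longrightarrow}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Minimum Average Jaccard Index and Quasirandom Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average Jaccard index of the Erd\H{o}s--R\'enyi graph $G(n,p)$ is known to be close to $p/(2-p)$ when $np\to\infty$. We show that this value is extremal. Every graph with $n$ vertices and average degree $d\ge1$ has average Jaccard index at least $(d-1)/(2n-d-1)$, and this is asymptotically the minimum whenever $n(d-1)\to\infty$. If graphs of edge density $\hat p$, with $n\hat p^2\to\infty$, have average index at most $\hat p/(2-\hat p)+o(\hat p^2)$, then they are quasirandom. The excess of the index over $\hat p/(2-\hat p)$ therefore gives a test of the Erd\H{o}s--R\'enyi model with unknown $p$. We prove that the excess is asymptotically normal in $G(n,p)$ if $np\to\infty$ and $n^3(1-p)^2\to\infty$. For bounded graphons with degrees bounded away from zero, sampled at density $\rho\gg(\log n)/n$, the test detects every nonconstant graphon if and only if $\rho\gg n^{-3/4}$.
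\end{abstract}

\section{Introduction}

The {\em Jaccard index} $|\mathcal A\cap\mathcal B|/|\mathcal A\cup\mathcal B|$ is one of the oldest measures of overlap between finite sets $\mathcal A$ and $\mathcal B$ \cite{jaccard}. Applied to the neighborhoods of two vertices, it is a standard similarity score in network analysis, used for example in community detection \cite{berahmand} and link prediction \cite{liben}. Simulations in \cite{miasnikof} indicate that the indices of all vertex pairs, taken together, separate Erd\H{o}s--R\'enyi graphs from stochastic block models.

Motivated by these simulations, Feng, Guo and Hu \cite{fgh} studied the index in $G(n,p)$. They showed that its mean is $p/(2-p)$, and that its average over all vertex pairs is asymptotically normal if $np\to\infty$ and $n^2(1-p)\to\infty$. This describes the benchmark model, but does not say whether the index can recognize that model. A graph with communities has pairs of unusually high similarity and pairs of unusually low similarity, and the two effects might cancel. Moreover, the fluctuations found in \cite{fgh} are those of the edge count, so they disappear when $p$ is estimated from the graph.

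Our main result is that the benchmark value is extremal. Every graph with $n$ vertices and average degree $d\ge1$ has average Jaccard index at least
\[
\frac{d-1}{2n-d-1},
\]
with no assumption on the degree sequence (Theorem \ref{thm:min}). The bound is asymptotically sharp whenever $n(d-1)\to\infty$, and $G(n,p)$ attains it asymptotically whenever $np\to\infty$ (Theorem \ref{thm:sharp}). The inequality is also stable (Theorem \ref{thm:stab}). In particular, graphs with limiting density $p\in(0,1)$ are quasirandom if and only if their average Jaccard index tends to $p/(2-p)$. We then turn the inequality into a test of the Erd\H{o}s--R\'enyi model. We find its null distribution (Theorem \ref{thm:null}), and its limiting power against bounded graphons whose degrees are bounded away from zero, at average degrees much larger than $\log n$ (Theorem \ref{thm:power}). In this class, consistency against all alternatives begins at average degree $n^{1/4}$.

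The closest earlier extremal result that we know is the theorem of Chung, Graham and Wilson \cite{cgw}, by which dense graphs are quasirandom exactly when their number of 4-cycles is asymptotically minimal. Tests for dense graphs based on that theorem appear in \cite{fang,chatterjee,grubel}. Gr\"ubel \cite{grubel} also exhibits, for subgraph counts at fixed $p$, the cancellation of the edge term and the rate $n^{-3/2}$ that we meet below. The Jaccard index is not a subgraph count, and its denominators obstruct the usual Cauchy--Schwarz argument. We handle them by an identity involving the square of the graph Laplacian and the classical integral representation of the Cauchy kernel $1/(a+b)$ (see \cite{bhatia}). The probabilistic part uses the orthogonal decomposition of graph functionals and the method of cumulants \cite[Chapter 6]{jlr}, together with a second-order form of the Efron--Stein inequality \cite{efron}.

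We write $[n]=\{1,\dots,n\}$, $N=\binom n2$ and
\[
\varphi(s)=\frac{s}{2-s},\qquad 0\le s\le1.
\]
This function is increasing and strictly convex, with $\varphi'\le2$. The symbols $\convlaw$, $\inprob$, $O_P$ and $o_P$ have their usual meanings, $\|\cdot\|$ is an $L^2$ norm, and $Z$ is a standard normal variable.

Section 2 treats arbitrary graphs and proves the inequality and its stability. Section 3 derives the null distribution and the power of the test. Section 4 determines the asymptotic minimum of the index and its lower tail in $G(n,p)$.

\section{Average Jaccard index of an arbitrary graph}

Let $G$ be a simple graph on $[n]$, $n\ge3$, with adjacency matrix $(I_{ij})$, degrees $d_i$ and $m$ edges. Its average degree is $d=2m/n$ and its density is $\hat p=m/N=d/(n-1)$. For $i\ne j$, put
\[
S_{ij}=\sum_{k\ne i,j}I_{ik}I_{jk},\qquad
T_{ij}=\sum_{k\ne i,j}\max(I_{ik},I_{jk})=d_i+d_j-S_{ij}-2I_{ij}.
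\]
Two versions of the Jaccard index are in use:
\[
J_{ij}=\frac{S_{ij}}{T_{ij}},\qquad J^\circ_{ij}=\frac{S_{ij}}{d_i+d_j-S_{ij}}.
\]
The first, used in \cite{fgh}, leaves $i$ and $j$ out of the union of their neighborhoods. When a denominator vanishes, we set $J_{ij}=\varphi(\hat p)$ or $J^\circ_{ij}=0$, respectively. (In \cite{fgh} the value $\varphi(p)$ is used; our choice makes the index a function of the graph alone.) Let $J(G)$ and $J^\circ(G)$ be the averages over all $N$ pairs. Clearly $J(G)\ge J^\circ(G)$.

\subsection{Lower bound}

\begin{theorem}\label{thm:min}
Every graph $G$ with $n$ vertices and average degree $d\ge1$ satisfies
\[
J(G)\ \ge\ J^\circ(G)\ \ge\ \varphi\Big(\frac{d-1}{n-1}\Big)=\frac{d-1}{2n-d-1}.
\]
The second inequality is an equality if and only if $G$ is regular and all pairs of distinct vertices have the same number of common neighbors.
\end{theorem}

For example, equality holds for the $4\times4$ rook's graph, where $n=16$, $d=6$ and $J^\circ=1/5$.

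We shall need the underlying identity for weighted graphs as well. A {\em kernel} is a bounded symmetric measurable function $W\ge0$ on $\Omega^2$, where $\Omega$ is a probability space. It acts on functions by $Wf(x)=\int W(x,y)f(y)\,dy$. Define
\[
\delta(x)=\int W(x,y)\,dy,\qquad S_W(x,y)=\int W(x,z)W(y,z)\,dz,\qquad
D_W(x,y)=\frac{2S_W(x,y)}{\delta(x)+\delta(y)},
\]
with $0/0=0$. Thus $\delta$ is the degree function and $D_W$ is the S{\o}rensen--Dice similarity. Put
\[
p_W=\iint W,\qquad \Gamma_W=\iint D_W-p_W,\qquad \varepsilon_W=\|D_W-p_W\|.
\]
We call $W$ {\em balanced} if $\delta(x)=\delta(y)$ for almost every $(x,y)$ with $W(x,y)>0$. In particular, kernels of constant degree are balanced.

\begin{lemma}\label{lem:identity}
For a kernel $W$, let $f_t(x)=e^{-t\delta(x)}$. Then
\begin{equation}\label{identity}
\Gamma_W=2\int_0^\infty\|\delta f_t-Wf_t\|^2\,dt\ \ge0.
\end{equation}
Moreover, $\Gamma_W=0$ if and only if $W$ is balanced.
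\end{lemma}

\begin{proof}
Points of degree zero contribute nothing to the integrals below. By Tonelli's theorem,
\begin{align*}
\int_0^\infty\|Wf_t\|^2\,dt&=\iint\frac{S_W(x,y)}{\delta(x)+\delta(y)}\,dx\,dy=\frac12\iint D_W,\\
\int_0^\infty\langle\delta f_t,Wf_t\rangle\,dt&=\iint\frac{\delta(x)W(x,y)}{\delta(x)+\delta(y)}\,dx\,dy=\frac{p_W}2,\\
\int_0^\infty\|\delta f_t\|^2\,dt&=\int\frac{\delta(x)}2\,dx=\frac{p_W}2.
\end{align*}
The second line uses the symmetry of $W$. Expanding the square gives \eqref{identity}.

Next, $(\delta f_t-Wf_t)(x)=\int W(x,y)(f_t(x)-f_t(y))\,dy$, which vanishes almost everywhere if $W$ is balanced. Conversely, if $\Gamma_W=0$, then for some $t>0$,
\[
0=2\langle f_t,\delta f_t-Wf_t\rangle=\iint W(x,y)\big(f_t(x)-f_t(y)\big)^2\,dx\,dy,
\]
so $W$ is balanced.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
Regard the adjacency matrix as a kernel on $[n]$ with the uniform measure, and write $D_{ij}$ for its Dice similarity. For $i\ne j$ we have $D_{ij}=2S_{ij}/(d_i+d_j)$ and $J_{ij}^\circ=\varphi(D_{ij})$. Also $D_{ii}=1$ if $d_i>0$, and $D_{ii}=0$ otherwise. Lemma \ref{lem:identity} gives $\sum_{i,j}D_{ij}\ge nd$. Hence the average of $D_{ij}$ over distinct pairs is at least $(d-1)/(n-1)$, and the bound follows from Jensen's inequality.

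Equality forces three conditions: no vertex is isolated, adjacent vertices have equal degrees, and $D_{ij}=(d-1)/(n-1)$ for all $i\neq j$. If $d=1$, then $G$ is a perfect matching, which is regular with $S_{ij}\equiv0$. If $d>1$, then every pair has a common neighbor. Thus $G$ is connected, hence regular, and $S_{ij}$ is constant. Conversely, in a $d$-regular graph with constant $S_{ij}$, counting paths of length two gives $S_{ij}=d(d-1)/(n-1)$, and equality holds.
\end{proof}

The inequality $\Gamma_W\ge0$ leaves no room in its denominator. Let $M$ be a positive symmetric function with $M(a,a)=a$, and consider $\iint S_W(x,y)/M(\delta(x),\delta(y))$ for kernels with positive degrees. If $M$ is at most the arithmetic mean, as for the cosine similarity, this integral is at least $p_W$ by Lemma \ref{lem:identity}. Suppose instead that $M(a,b)>(a+b)/2$ for some $a,b>0$. Take two blocks of measure $1/2$, with values $2(a-t)$ and $2(b-t)$ inside them and $2t$ between them. The integral is then $p_W+t\big((a+b)/M(a,b)-2\big)+O(t^2)$, which is less than $p_W$ for small $t>0$.

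\subsection{Quasirandomness}

For a graph with at least one edge, define
\[
\disc(G)=\frac1{nd}\max_{A,B\subseteq[n]}\Big|\sum_{i\in A}\sum_{j\in B}I_{ij}-\frac dn|A||B|\Big|.
\]
A sequence of graphs $G_n$ on $[n]$ is {\em quasirandom} if $\disc(G_n)\to0$.

\begin{theorem}\label{thm:stab}
\begin{itemize}
\item[(i)] Every graph with at least one edge satisfies
\[
J(G)\ge J^\circ(G)\ge\frac{\hat p}{2-\hat p}+\frac{d^2}{36n^2}\,\disc(G)^4-\frac3n.
\]
\item[(ii)] If $n\hat p^2\to\infty$ and $J(G_n)\le\varphi(\hat p)+o(\hat p^2)$, then $(G_n)$ is quasirandom. If $\hat p\to p\in(0,1)$, then $(G_n)$ is quasirandom if and only if $J(G_n)\to p/(2-p)$.
\item[(iii)] For every $C>0$ there is $c>0$ with the following property. If $d\to\infty$ through integers, $d^2\le Cn$, and $2(d+1)$ divides $n$, then for large $n$ there is a $d$-regular graph $G$ on $[n]$ with $J(G)<\varphi(\hat p)$ and $\disc(G)\ge c$.
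\end{itemize}
\end{theorem}

Part (iii) shows that the condition $n\hat p^2\to\infty$ in (ii) cannot be dropped.

For a kernel $W\le1$ we have $D_W\le1$, and we put $\Delta_W=\iint\varphi(D_W)-\varphi(p_W)$. Integrating the identity
\[
\varphi(s)-\varphi(p)=\frac2{(2-p)^2}\Big(s-p+\frac{(s-p)^2}{2-s}\Big)
\]
and using $\Gamma_W\ge0$, we obtain
\begin{equation}\label{excess}
\Delta_W=\frac2{(2-p_W)^2}\Big(\Gamma_W+\iint\frac{(D_W-p_W)^2}{2-D_W}\Big)\ \ge\ \frac{\Gamma_W}2+\frac{\varepsilon_W^2}4.
\end{equation}
The next lemma converts a bound on $\varepsilon_W$ into a bound on the distribution of edges.

\begin{lemma}\label{lem:mixing}
For every kernel $W$ with $p_W>0$ and all measurable $A,B\subseteq\Omega$,
\[
\Big|\iint_{A\times B}(W-p_W)\Big|\le\sqrt{3p_W\varepsilon_W}.
\]
In particular, $\varepsilon_W>0$ unless $W$ is constant almost everywhere.
\end{lemma}

\begin{proof}
Write $p=p_W$ and $\varepsilon=\varepsilon_W$. The left-hand side is at most $p$, so we may assume $\varepsilon\le p$. Since $S_W(x,y)=D_W(x,y)(\delta(x)+\delta(y))/2$, symmetry and the Cauchy--Schwarz inequality give, for bounded $f$,
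\begin{equation}\label{lyap}
\|Wf\|^2=\iint D_W(x,y)\delta(x)f(x)f(y)\,dx\,dy\le p\Big(\int\delta f\Big)\Big(\int f\Big)+\varepsilon\|\delta f\|\,\|f\|.
\end{equation}
Taking $f=1$ gives $\|\delta\|^2\le p^2+\varepsilon\|\delta\|$. As $\|\delta\|\ge p$, it follows that
\[
\|\delta\|\le p+\varepsilon\le2p,\qquad \|\delta-p\|^2=\|\delta\|^2-p^2\le2p\varepsilon.
\]
Let $a,b$ be the measures of $A,B$, and take $f=\mathbf 1_B-b$. Then $\int f=0$, $|f|\le1$ and $\|f\|\le1/2$, so \eqref{lyap} yields $\|Wf\|^2\le p\varepsilon$. Finally,
\[
\Big|\iint_{A\times B}(W-p)\Big|=\big|\langle\mathbf 1_A,Wf\rangle+b\langle\mathbf 1_A-a,\delta-p\rangle\big|\le\sqrt{p\varepsilon}+\tfrac12\sqrt{2p\varepsilon}\le\sqrt{3p\varepsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $W$ be the adjacency kernel, so that $p_W=d/n$. By Lemma \ref{lem:mixing} and \eqref{excess},
\[
\big(p_W\,\disc(G)\big)^4\le9p_W^2\varepsilon_W^2\le36p_W^2\Delta_W.
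\]
Also $\iint\varphi(D_W)\le J^\circ(G)+1/n$ and $\varphi(d/n)\ge\varphi(\hat p)-2/n$. This proves (i), and hence both implications in (ii) that conclude quasirandomness.

For the converse in (ii), we use the following facts from \cite{cgw}. In a quasirandom sequence of limiting density $p$, all but $o(n)$ vertices have degree $pn+o(n)$, and all but $o(n^2)$ pairs have $p^2n+o(n)$ common neighbors. Thus $J_{ij}=\varphi(p)+o(1)$ for all but $o(n^2)$ pairs.

For (iii), write $n=2k(d+1)$ and fix $\gamma\in(0,1)$ with $C\gamma^4\le1/2$. Divide $[n]$ into $d+1$ groups, each consisting of a positive and a negative half of size $k$. Independently for each pair of groups, pair their halves of equal sign with probability $(1+\gamma)/2$, and their halves of opposite sign otherwise. Join paired halves by independent uniform perfect matchings. The resulting graph $G$ is $d$-regular, so the average of $S_{ij}$ is exactly $d(d-1)/(n-1)$.

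Within a group, $S_{ij}=0$. For vertices in different groups, with signs $x,y\in\{\pm1\}$, the variable $S_{ij}$ has distribution ${\rm Bin}(d-1,(1+xy\gamma^2)/(2k))$ and is independent of $I_{ij}$. Here $1/(2k)\sim\hat p$ and $\hat p^2\le(C+o(1))/n$. Thus $\E S_{ij}^3=O(d^2/n)$, and the error term in
\[
J_{ij}=\frac{S_{ij}}{2d}+\frac{S_{ij}^2}{4d^2}+O\Big(\frac{S_{ij}^3}{d^3}+\frac{I_{ij}S_{ij}}{d^2}\Big)
\]
has expectation $o(1/n)$. Using $\E S_{ij}^2\le\E S_{ij}+(\E S_{ij})^2$ and $\varphi(s)\ge s/2+s^2/4$, we get, for large $n$,
\[
\E J(G)\le\frac{\hat p}2-\frac1{2n}+\frac1{4n}+\frac{(1+\gamma^4)\hat p^2}4+o\Big(\frac1n\Big)\le\varphi(\hat p)-\frac1{9n}.
\]
By (i), always $J(G)\ge\varphi(\hat p)-3/n$. Hence $\Prob(J(G)<\varphi(\hat p))\ge1/27$. On the other hand, if $A$ is the set of positive vertices, then $\sum_{i,j\in A}I_{ij}=(1+\gamma+o_P(1))nd/4$. So $\disc(G)\ge\gamma/5$ with probability tending to one, and some outcome has both properties.
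\end{proof}

For kernels, the factor $p_W^2$ and the fourth power in this argument are optimal. The kernel with two equal blocks and values $p(1\pm\gamma)\le1$ has $\Gamma_W=0$ and $D_W=p(1\pm\gamma^2)$. Hence $\Delta_W\le2p^2\gamma^4$, while $\iint_{A\times A}(W-p)=p\gamma/4$ on either block $A$.

\section{Asymptotic distribution and power}

Theorem \ref{thm:stab} suggests rejecting the Erd\H{o}s--R\'enyi model when $J(G)-\varphi(\hat p)$ is large. Define
\[
Z_n=\frac{n^{3/2}(2-\hat p)^3}{\sqrt8\,(1-\hat p)}\Big(J(G)-\frac{\hat p}{2-\hat p}\Big),
\]
with $Z_n=0$ if $G$ is complete. This statistic contains no unknown parameter.

\begin{theorem}\label{thm:null}
Let $G=G(n,p)$. If $np\to\infty$ and $n^3(1-p)^2\to\infty$, then $Z_n\convlaw Z$.
\end{theorem}

Under these conditions, the test that rejects when $Z_n$ exceeds the upper $\alpha$-quantile of $Z$ has asymptotic level $\alpha$. By Theorem \ref{thm:stab}(i), every graph with $\disc(G)^4\ge144n/d^2$ has $Z_n\ge\sqrt{n/8}$, however it was generated.

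For random alternatives we can find the limiting power. Fix a kernel (graphon) $W$ on $[0,1]$ with $p_W=1$, and let $\rho=\rho(n)$ satisfy $\rho W\le1$. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$. Given these, the graph $G(n,\rho W)$ contains each edge $ij$ independently with probability $\rho W(U_i,U_j)$.

\begin{theorem}\label{thm:power}
Let $G=G(n,\rho W)$, where $W$ is not almost everywhere constant, $\inf_x\delta(x)>0$, and $n\rho/\log n\to\infty$.
\begin{itemize}
\item[(i)] If $W$ is not balanced, or if $n^{3/2}\rho^2\to\infty$, then $Z_n\inprob+\infty$.
\item[(ii)] If $W$ is balanced and $n^{3/2}\rho^2\to\lambda\in[0,\infty)$, then
\[
Z_n\convlaw Z+\frac{\lambda\,\varepsilon_W^2}{\sqrt2}.
\]
\end{itemize}
\end{theorem}

For the symmetric two-block model $W=1\pm\gamma$, the shift is $\lambda\gamma^4/\sqrt2$. The limiting power thus rises from $\alpha$ to $1$ as the average degree passes through the order $n^{1/4}$. This threshold belongs to the statistic and not to the testing problem: cycle counts detect this model already at sufficiently large constant degree \cite{mns}.

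\subsection{A second-order expansion}

Both theorems rest on one expansion. In this subsection the edges are independent, with probabilities $P_{ij}$ and $P_{ii}=0$. We assume that, for a constant $K$ and some $\rho\in(0,1]$,
\begin{equation}\label{assume}
\nu:=n\rho\to\infty,\qquad P_{ij}\le K\rho,\qquad \mu_i:=\sum_jP_{ij}\ge\nu/K.
\end{equation}
Implied constants may depend on $K$, but not on the vertices involved. Put $\sigma_{ij}=\E S_{ij}$ and $\tau_{ij}=\E T_{ij}$. Then $\sigma_{ij}=O(\nu\rho)$, and $\tau_{ij}$ is of exact order $\nu$.

Take a nonrandom $\theta\in[0,\rho]$. Let $F(s,t)=s/t$ for $t\ge1$ and $F(0,0)=\theta$, and define
\[
F_{ij}=F(S_{ij},T_{ij}),\qquad X=\sum_{i<j}F_{ij}.
\]
We write $S'_{ij},T'_{ij}$ for the sums $S_{ij},T_{ij}$ with at most three specified values of $k$ omitted, and $F'_{ij}=F(S'_{ij},T'_{ij})$. Note that $S'_{ij}=F'_{ij}T'_{ij}$, even when $T'_{ij}=0$.

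\begin{lemma}\label{lem:inverse}
Assume \eqref{assume}, fix $i\ne j$, and drop these subscripts.
\begin{itemize}
\item[(i)] There is a constant $c_0>0$ such that $\Prob(T'=0)\le e^{-c_0\nu}$ for large $n$. Let $h(t)=\prod_{l=1}^r(t+a_l)^{-1}$, with $r\geq1$ fixed and $a_l\in\{0,1,2\}$, and set $h(0)=0$ if some $a_l=0$. Then
\[
\E h(T')=\tau^{-r}+O(\nu^{-r-1}),\qquad \E\big[(h(T')-\tau^{-r})^2\big]=O(\nu^{-2r-1}).
\]
These estimates also hold conditionally on the presence of up to four given edges of positive probability.
\item[(ii)] If at most two terms are omitted, then
\[
\E\frac{F'}{T'+1}=\frac\sigma{\tau^2}+O(\rho\nu^{-2}),\qquad \E\frac{F'}{(T'+1)^4}=O(\rho\nu^{-4}).
\]
\item[(iii)] If $\theta=0$ and $\nu/\log n\to\infty$, then $\E F_{ij}=\sigma/\tau+O(\rho/n)$.
\end{itemize}
\end{lemma}

\begin{proof}
With or without the conditioning, $T'$ is a sum of independent indicators with mean $\tau+O(1)$ and variance $O(\nu)$. Chernoff's bound gives $\Prob(T'<\tau/2)\le e^{-c_0\nu}$. We have $0\le h\le1$ on the nonnegative integers, and for $t\ge\tau/2$,
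\begin{align*}
h(t)-\tau^{-r}&=O\big(\nu^{-r-1}(1+|t-\tau|)\big),\\
h(t)-\tau^{-r}&=-r\tau^{-r-1}(t-\tau)+O\big(\nu^{-r-1}+\nu^{-r-2}(t-\tau)^2\big).
\end{align*}
This proves (i).

Let $T''_k$ be $T'$ with its $k$th term also omitted. Expanding $S'$ gives
\[
\E\frac{F'}{(T'+1)^r}=\theta\,\Prob(T'=0)+\sum_kP_{ik}P_{jk}\,\E\frac1{(T''_k+1)(T''_k+2)^r},
\]
where $k$ runs over the terms of $S'$. As $\sum_kP_{ik}P_{jk}=\sigma+O(\rho^2)$, part (ii) follows from (i).

For (iii), let $T^{(k)}$ and $T^{(kl)}$ be $T$ with the indicated terms omitted. Put $t_k=\E\max(I_{ik},I_{jk})$ and $z_k=\E(1+T^{(k)})^{-1}$. Then
\[
\E F_{ij}=\sum_{k\ne i,j}P_{ik}P_{jk}z_k,\qquad \Prob(T>0)=\sum_{k\ne i,j}t_kz_k,
\]
and, for $k\neq l$,
\[
z_k-z_l=(t_k-t_l)\,\E\frac1{(1+T^{(kl)})(2+T^{(kl)})}=O(\rho\nu^{-2}).
\]
Since $\sum_kt_k=\tau$, we get $z_k=\Prob(T>0)/\tau+O(\rho\nu^{-2})$. Therefore $\E F_{ij}=\sigma/\tau+O(\rho e^{-c_0\nu}+\rho/n)$.
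\end{proof}

Let $\xi_e=I_e-P_e$. For a function $Y$ of the edge indicators, let $\nabla_eY$ be its value with $I_e=1$ minus its value with $I_e=0$. Let $v\le K\rho$ be an upper bound for all the variances $P_e(1-P_e)$. Put $g_e=\E\nabla_eX$ and, for distinct $a,b,c$, put $q_{abc}=\E\nabla_{ab}\nabla_{ac}X$. Define $Q$ and $R$ by
\begin{equation}\label{decomp}
X=\E X+\sum_eg_e\xi_e+Q+R,\qquad Q=\sum_a\sum_{\substack{b<c\\ b,c\ne a}}q_{abc}\,\xi_{ab}\xi_{ac}.
\end{equation}

\begin{proposition}\label{prop:expand}
Assume \eqref{assume}.
\begin{itemize}
\item[(i)] We have $g_{ab}=y_{ab}+y_{ba}+O(1/\nu)$, where
\[
y_{ab}=\sum_{j\ne a,b}\Big(\frac{P_{jb}}{\tau_{aj}}-\frac{(1-P_{jb})\sigma_{aj}}{\tau_{aj}^2}\Big).
\]
\item[(ii)] We have $q_{abc}=q^*_{abc}+O(\nu^{-3/2})$, where
\[
q^*_{abc}=\frac{\tau_{bc}+\sigma_{bc}}{\tau_{bc}^2}+\sum_{j\ne a,b,c}\Big(\frac{2(1-P_{jb})(1-P_{jc})\sigma_{aj}}{\tau_{aj}^3}-\frac{P_{jb}+P_{jc}-2P_{jb}P_{jc}}{\tau_{aj}^2}\Big).
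\]
\item[(iii)] We have $\E R^2=O(v^2\rho^{-3})$.
\item[(iv)] If $n^3v^2\to\infty$ and $\liminf \nu^2\,\V[Q]/(n^3v^2)>0$, then $Q/\sqrt{\V[Q]}\convlaw Z$.
\end{itemize}
In particular, $g_e=O(1)$, $q_{abc}=O(1/\nu)$, and
\begin{equation}\label{variances}
\V[Q]=O(n),\qquad \E R^2=O(n/\nu),\qquad \V[X]=O(n^2\rho).
\end{equation}
\end{proposition}

\begin{proof}
The variable $F_{ij}$ depends only on the edges $ik$ and $jk$ with $k\ne i,j$. Let $e$ be one of the two such edges at $k$, and let $\alpha$ be the indicator of the other. Let $f$ and $\beta$ have the same meanings at a different vertex $l$. Checking the possible values of $\alpha,\beta$ and using $S'=F'T'$, we find
\begin{align}
\nabla_eF_{ij}&=\frac{\alpha-(1-\alpha)F'_{ij}}{T'_{ij}+1},\qquad
\nabla_{ik}\nabla_{jk}F_{ij}=\frac{1+F'_{ij}}{T'_{ij}+1},\label{diff1}\\
\nabla_e\nabla_fF_{ij}&=\frac{2(1-\alpha)(1-\beta)F'_{ij}-|\alpha-\beta|}{(T'_{ij}+1)(T'_{ij}+2)}.\label{diff2}
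\end{align}
The term $k$ is omitted in \eqref{diff1}, and the terms $k,l$ in \eqref{diff2}. In each formula, the indicators $\alpha,\beta$ that appear are independent of the primed variables.

The edge $ab$ affects only the pairs $\{a,j\}$ and $\{b,j\}$ with $j\ne a,b$. So (i) follows from \eqref{diff1} and Lemma \ref{lem:inverse}(i),(ii).

\medskip\noindent{\em Adjacent edges.}
The pairs affected by both $ab$ and $ac$ are $\{b,c\}$ and $\{a,j\}$ with $j\ne a,b,c$. Put $u_j=2(1-I_{jb})(1-I_{jc})$ and $w_j=|I_{jb}-I_{jc}|$. Then
\[
\nabla_{ab}\nabla_{ac}X=\frac{1+F'_{bc}}{T'_{bc}+1}+\sum_{j\ne a,b,c}\frac{u_jF'_{aj}-w_j}{(T'_{aj}+1)(T'_{aj}+2)},
\]
where $a$ is omitted for the pair $\{b,c\}$, and $b,c$ are omitted for the pairs $\{a,j\}$. We compare this with
\[
H=\frac1{\tau_{bc}}+\frac{S'_{bc}}{\tau_{bc}^2}+\sum_{j\ne a,b,c}\Big(\frac{u_jS'_{aj}}{\tau_{aj}^3}-\frac{w_j}{\tau_{aj}^2}\Big).
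\]
We have $\sum_jS'_{aj}=\sum_{j,k}I_{ak}I_{kj}$, summed over distinct $j,k\notin\{a,b,c\}$. The union of two paths $akj$ and $ak'j'$ is connected. If it has $s$ vertices besides $a$, it has at least $s$ edges, so the expected number of such pairs of paths is $O(\nu^s)$. Hence $\|\sum_jS'_{aj}\|=O(\nu^2)$. Also $\|S'_{bc}\|$ and $\|\sum_j(I_{jb}+I_{jc})\|$ are $O(\nu)$.

The nonnegative variables $u_jI_{ak}I_{kj}$ and $u_{j'}I_{ak'}I_{k'j'}$ are independent unless $s\le3$. Thus $\V[\sum_ju_jS'_{aj}/\tau_{aj}^3]=O(\nu^3/\nu^6)$. The other random terms of $H$ are weighted sums of independent indicators, each with variance $O(\nu/\nu^4)$. Therefore
\begin{equation}\label{H}
\V[H]=O(\nu^{-3}),\qquad \E H=q^*_{abc}+O(\nu^{-2}).
\end{equation}

To estimate the error in passing to $H$, suppose that each $M_s$ is a product of at most two edge indicators. Suppose also that each $Y_s$ has second moment at most $\eta^2$ conditionally on the presence of up to four given edges. Then the conditional Cauchy--Schwarz inequality gives
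\begin{equation}\label{monomial}
\E\Big(\sum_sM_s|Y_s|\Big)^2=\sum_{s,s'}\Prob(M_sM_{s'}=1)\,\E\big[|Y_sY_{s'}|\,\big|\,M_sM_{s'}=1\big]\le\eta^2\,\E\Big(\sum_sM_s\Big)^2.
\end{equation}
Write $F'=(S'/T')\mathbf 1(T'>0)+\theta\mathbf 1(T'=0)$. The terms containing $\theta$ have total norm $O(n\rho e^{-c_0\nu/2})$. For the others, use $u_j\le2$, $w_j\le I_{jb}+I_{jc}$, Lemma \ref{lem:inverse}(i) and \eqref{monomial}. The errors corresponding to the four terms of $H$ then have norms
\[
O(\nu^{-3/2}),\qquad O(\nu\cdot\nu^{-5/2}),\qquad O(\nu^2\cdot\nu^{-7/2}),\qquad O(\nu\cdot\nu^{-5/2}).
\]
Together with \eqref{H}, this proves (ii) and
\begin{equation}\label{adjacent}
\V[\nabla_{ab}\nabla_{ac}X]=O(\nu^{-3}).
\end{equation}

\medskip\noindent{\em The remainder.}
If $e$ and $f$ are disjoint, only four pairs are affected by both, and \eqref{diff2} applies to each. Since $F'\le1$ and $\E|\alpha-\beta|=O(\rho)$, Lemma \ref{lem:inverse} gives
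\begin{equation}\label{disjoint}
\E(\nabla_e\nabla_fX)^2=O(\rho\nu^{-4}).
\end{equation}
Expand $R$ in the orthogonal products $\xi_B=\prod_{e\in B}\xi_e$. By construction, $R=\sum_{|B|\ge2}r_B\xi_B$. Summing over unordered pairs of distinct edges, we have
\[
\E R^2\le\sum_B\binom{|B|}2r_B^2\,\E\xi_B^2=\sum_{\{e,f\}}\E\xi_e^2\;\E\xi_f^2\;\E(\nabla_e\nabla_fR)^2.
\]
Here $\nabla_e\nabla_fR$ equals $\nabla_e\nabla_fX$ for disjoint edges, and its centered version for adjacent edges. By \eqref{adjacent} and \eqref{disjoint},
\[
\E R^2=O\big(v^2(n^3\nu^{-3}+n^4\rho\nu^{-4})\big)=O(v^2\rho^{-3}).
\]
This proves (iii). The bounds \eqref{variances} follow from (i)--(iii) and orthogonality.

\medskip\noindent{\em Normality of $Q$.}
Fix $r\ge3$ and expand the $r$th cumulant of $Q$ over $r$-tuples of paths of length two. A joint cumulant vanishes if the union of the paths is disconnected, or if some edge lies in just one of the $r$ paths. In every other case the union has $h$ edges, with $2\le h\le r$, and at most $h+1$ vertices. The joint cumulant is then $O(v^h)$, because $|\E\xi_e^s|\le\min(v,1)$ for all $s\ge1$. So the $r$th cumulant of $Q$ is $O\big(n\nu^{-r}\sum_{h=2}^r(nv)^h\big)$. After division by $\V[Q]^{r/2}$, this is
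\[
O\big(n^{1-r/2}+(n^3v^2)^{1-r/2}\big)=o(1).
\]
The method of moments gives (iv).
\end{proof}

\subsection{Null distribution}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Apply Proposition \ref{prop:expand} with $\rho=p$, $\theta=\varphi(p)$ and $v=p(1-p)$. Let $\pi=\Prob(T_{12}=0)=(1-p)^{2n-4}$. As observed in \cite{fgh}, given $T_{ij}=t$ the variable $S_{ij}$ has distribution ${\rm Bin}(t,\varphi(p))$. Hence, for any $\theta$,
\begin{equation}\label{nullmean}
\E X=N\big((1-\pi)\varphi(p)+\pi\theta\big).
\end{equation}
The derivative of $\E X$ in $p$, with $\theta$ held fixed, is $\sum_eg_e$. Evaluating at $\theta=\varphi(p)$ and using symmetry, we get $\E X=N\varphi(p)$ and $g_e=(1-\pi)\varphi'(p)$.

Since $\sigma_{ij}=(n-2)p^2$ and $\tau_{ij}=(n-2)p(2-p)$, Proposition \ref{prop:expand}(ii) gives
\[
q_{abc}=\frac2{np(2-p)^2}-\frac{2(1-p)}{np(2-p)^3}+o\Big(\frac1{np}\Big)=\frac{2+o(1)}{np(2-p)^3}.
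\]
Consequently,
\begin{equation}\label{varQ}
\V[Q]=n\binom{n-1}2q_{123}^2\,v^2\sim\frac{2n(1-p)^2}{(2-p)^6}.
\end{equation}
Our assumptions imply $n^3v^2\to\infty$, so $Q/\sqrt{\V[Q]}\convlaw Z$.

Let $L=\sum_e\xi_e=N(\hat p-p)$, and let $N_0$ count the pairs with $T_{ij}=0$. Then $NJ(G)=X+(\varphi(\hat p)-\varphi(p))N_0$. By \eqref{decomp} and Taylor's formula,
\[
N\big(J(G)-\varphi(\hat p)\big)=Q+R+O\Big(\Big(\pi+\frac{N_0}N\Big)|L|+\frac{L^2}N\Big).
\]
We have $\E R^2=O((1-p)^2/p)=o(n(1-p)^2)$. Further, $L=O_P(n\sqrt v)$ and $N_0/N=O_P(\pi)$, while
\[
\frac{\pi n\sqrt v}{\sqrt n(1-p)}=\sqrt{np}\,(1-p)^{2n-9/2}\le\sqrt{np}\,e^{-np}\to0.
\]
Finally, $L^2/N=O_P(v)$. Hence $N(J(G)-\varphi(\hat p))=Q+o_P(\sqrt n(1-p))$. Since $n^2(1-p)\to\infty$, we have $(1-\hat p)/(1-p)\inprob1$, and also $\hat p-p\inprob0$. The theorem follows from \eqref{varQ} and Slutsky's lemma.
\end{proof}

\subsection{Power}

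\begin{proof}[Proof of Theorem \ref{thm:power}]
Put $P_{ij}=\rho W(U_i,U_j)$ for $i\ne j$, and $\eta=\sqrt{(\log n)/n}$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{labels}
\mu_i=\nu\big(\delta(U_i)+O(\eta)\big),\qquad \sigma_{ij}=\nu\rho\big(S_W(U_i,U_j)+O(\eta)\big),
\end{equation}
uniformly over distinct $i,j\in[n]$. By the strong law for $U$-statistics, the averages of $W$, $D_W$ and $D_W^2$ over the pairs $(U_i,U_j)$ converge almost surely to their integrals. If $W$ is balanced, then almost surely $P_{ij}>0$ implies $\delta(U_i)=\delta(U_j)$. We fix a sequence $(U_i)$ with these properties and argue conditionally on it, which suffices by dominated convergence. Condition \eqref{assume} then holds for large $n$. Take $\theta=0$ and $v=K\rho$.

Regard $P$ as a kernel on $[n]$. For $i\ne j$,
\[
D_P(i,j)=\frac{2\sigma_{ij}}{\mu_i+\mu_j}=\rho\big(D_W(U_i,U_j)+O(\eta)\big),
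\]
and $D_P(i,i)=O(\rho)$. Hence
\begin{equation}\label{limits}
p_P=\rho(1+o(1)),\qquad \Gamma_P=\rho(\Gamma_W+o(1)),\qquad \varepsilon_P^2=\rho^2(\varepsilon_W^2+o(1)).
\end{equation}
Since $\tau_{ij}=\mu_i+\mu_j-\sigma_{ij}-2P_{ij}$, Lemma \ref{lem:inverse}(iii) gives $\E F_{ij}=\varphi(D_P(i,j))+O(\rho/n)$. Also $\bar p:=\E\hat p=p_P+O(\rho/n)$. Therefore
\[
\E X/N-\varphi(\bar p)=\Delta_P+O(\rho/n).
\]
With probability at least $1-n^2e^{-c_0\nu}\to1$, no $T_{ij}$ vanishes, and then $J(G)=X/N$. Moreover, $\varphi(\hat p)=\varphi(\bar p)+\varphi'(\bar p)N^{-1}\sum_e\xi_e+O_P(\rho/n^2)$. Using \eqref{decomp}, \eqref{variances} and $\rho/n=o(\rho^2)$, we obtain
\begin{equation}\label{master}
J(G)-\varphi(\hat p)=\Delta_P+\frac QN+\frac1N\sum_e\big(g_e-\varphi'(\bar p)\big)\xi_e+o_P\big(\rho^2+n^{-3/2}\big).
\end{equation}

Suppose first that $W$ is not balanced. Then $\Gamma_W>0$ by Lemma \ref{lem:identity}, and $\Delta_P\ge\rho(\Gamma_W/2+o(1))$ by \eqref{excess} and \eqref{limits}. The next two terms in \eqref{master} are $O_P(n^{-3/2})$ and $O_P(\sqrt\rho/n)$, both of which are $o_P(\rho)$. Since $(2-\hat p)^3/(1-\hat p)\ge1$ and $n^{3/2}\rho\to\infty$, we get $Z_n\inprob+\infty$.

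From now on, let $W$ be balanced. By \eqref{labels}, $|\mu_i-\mu_j|=O(\nu\eta)$ whenever $i$ and $j$ are joined by a path of edges of positive probability. As $\mu_i/n\ge\rho/K$, it follows that
\[
\frac1n\sum_jP_{ij}\big(e^{-t\mu_i/n}-e^{-t\mu_j/n}\big)=O\big(t\rho^2\eta\,e^{-t\rho/K}\big).
\]
Squaring and integrating as in \eqref{identity} gives
\begin{equation}\label{smallgap}
\Gamma_P=O(\rho\eta^2)=o(\rho^2).
\end{equation}

Put $\omega=\rho+1/\nu+\eta$, and suppose that $P_{ab}>0$. Every $j\ne a,b$ with $P_{jb}>0$ or $\sigma_{aj}>0$ satisfies $1/\tau_{aj}=(1+O(\omega))/(2\mu_a)$. Further,
\begin{equation}\label{sums}
\sum_{j\ne a,b}P_{jb}=\mu_a(1+O(\omega)),\qquad
\sum_{j\ne a,b}\sigma_{aj}=\sum_kP_{ak}(\mu_k-P_{ka}-P_{kb})=\mu_a^2(1+O(\omega)).
\end{equation}
By Proposition \ref{prop:expand}(i), $y_{ab}=\frac12-\frac14+O(\omega)$ and $g_{ab}=\frac12+O(\omega)$. Now $\varphi'(\bar p)=\frac12+O(\rho)$, and $\xi_e=0$ almost surely when $P_e=0$. So the linear term in \eqref{master} is $O_P(\omega\sqrt\rho/n)$. We have
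\[
\frac{\omega\sqrt\rho}n=\frac{\rho^{3/2}}n+n^{-3/2}\Big(\nu^{-1/2}+\sqrt{\rho\log n}\Big)=o\big(\rho^2+n^{-3/2}\big),
\]
where the last summand is checked separately for $\rho\le n^{-1/2}$ and $\rho>n^{-1/2}$. Thus
\begin{equation}\label{balanced}
J(G)-\varphi(\hat p)=\Delta_P+Q/N+o_P\big(\rho^2+n^{-3/2}\big).
\end{equation}
By \eqref{excess} and \eqref{limits}, $\Delta_P\ge\rho^2(\varepsilon_W^2/4+o(1))$, and $\varepsilon_W>0$ by Lemma \ref{lem:mixing}. Since $Q/N=O_P(n^{-3/2})$, this completes the proof of (i).

In (ii) we have $\rho\to0$. Hence \eqref{excess}, \eqref{limits} and \eqref{smallgap} give $\Delta_P=\rho^2(\varepsilon_W^2/4+o(1))$. If $P_{ab}P_{ac}>0$, then $\tau_{bc}\sim2\mu_a$ and $\sigma_{bc}=o(\nu)$. Proposition \ref{prop:expand}(ii) and \eqref{sums} then give, uniformly,
\[
q_{abc}=\frac1{2\mu_a}+\frac{2\mu_a^2}{8\mu_a^3}-\frac{2\mu_a}{4\mu_a^2}+o\Big(\frac1\nu\Big)=\frac{1+o(1)}{4\mu_a}.
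\]
Therefore $\V[Q]\sim\sum_a(4\mu_a)^{-2}\mu_a^2/2=n/32$, and Proposition \ref{prop:expand}(iv) applies. Since $\hat p\inprob0$, equation \eqref{balanced} yields
\[
Z_n=\frac{\sqrt8\,\lambda\varepsilon_W^2}4+\frac{Q}{\sqrt{n/32}}+o_P(1)\convlaw\frac{\lambda\varepsilon_W^2}{\sqrt2}+Z.\qedhere
\]
\end{proof}

\section{Minimum and lower tail}

We finally show that Theorem \ref{thm:min} is asymptotically sharp, even at bounded degree, and that it determines the lower tail of the index. Write
\[
H_p(r)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}.
\]

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] Let $m\le N$ satisfy $2m-n\to\infty$, and put $d=2m/n$. The minima of $J(G)$ and of $J^\circ(G)$ over all graphs with $n$ vertices and $m$ edges are both
\[
(1+o(1))\,\frac{d-1}{2n-d-1}.
\]
\item[(ii)] If $np\to\infty$, then $G=G(n,p)$ satisfies $J(G)=(1+o_P(1))(d-1)/(2n-d-1)$, where $d$ is its average degree.
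\item[(iii)] If $np\to\infty$ and $\limsup p<1$, then for every fixed $c\in(0,1)$,
\[
\log\Prob\big(J(G(n,p))\le\varphi(cp)\big)=-(1+o(1))\,N H_p(cp).
\]
\end{itemize}
\end{theorem}

By (iii), uniform thinning of the edges is an optimal way to lower the index, for every $c\in(0,1)$. This fails for the triangle count in the lower tail problem studied in \cite{zhao,chin}.

\begin{proof}
In $G(n,p)$ with $np\to\infty$, take $\theta=\varphi(p)$. By \eqref{nullmean} and \eqref{variances},
\begin{equation}\label{cheb}
\E X=N\varphi(p)\ge Np/2,\qquad \V[X]=O(Np).
\end{equation}
Also $|J(G)-X/N|\le2|\hat p-p|=o_P(p)$. Hence $J(G)/\varphi(p)\inprob1$, which gives (ii) because $d/((n-1)p)\inprob1$.

For (i), by Theorem \ref{thm:min} we only need a graph with small $J$. Passing to subsequences, we may assume that $d\to\infty$ or that $d$ is bounded. In the first case put $p=m/N$. By \eqref{cheb},
\[
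\Prob\big(X>(1+m^{-1/8})N\varphi(p)\big)=O(m^{-3/4}).
\]
The edge count has mean and mode $m$ and variance at most $m$, so it equals $m$ with probability at least a constant times $m^{-1/2}$. Thus some graph with exactly $m$ edges has $J(G)=X/N\le(1+o(1))\varphi(p)$, as required.

If $d$ is bounded, put $h=2m-n$ and choose $k\sim h^{2/3}$ with $n-k$ even. The first case provides a graph $G'$ with $k$ vertices and $(h+k)/2$ edges whose indices sum to at most $(1+o(1))h/4$. Indeed, its average degree diverges and its density tends to zero. Let $G$ be the disjoint union of $G'$ and a perfect matching on $n-k$ vertices, so that $G$ has $m$ edges. The indices within $G'$ do not increase, since $G$ has smaller density than $G'$. The matched pairs contribute at most $n\varphi(\hat p)/2=O(1)$, and all other pairs contribute zero. Hence
\[
NJ(G)\le(1+o(1))\frac h4=(1+o(1))\,N\,\frac{d-1}{2n-d-1}.
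\]

For (iii), note that $H_p(cp)\ge(1-c)^2p/2$, and that $H_p'$ is uniformly bounded on $[cp/2,p]$ for large $n$. By Theorem \ref{thm:min}, the event $J(G)\le\varphi(cp)$ implies $\hat p\le cp+1/(n-1)$; this is also true when $d<1$. Chernoff's bound then gives the upper estimate.

For the lower estimate, fix $c'\in(c/2,c)$. In $G(n,c'p)$ we have $J(G)\le\varphi(cp)$ with probability tending to one, by the first paragraph. Under the same law, the logarithm of its likelihood ratio with respect to $G(n,p)$ is $NH_p(c'p)+o_P(Np)$. A change of measure gives
\[
\Prob\big(J(G(n,p))\le\varphi(cp)\big)\ge\exp\{-NH_p(c'p)-o(Np)\}.
\]
Letting $c'\uparrow c$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{berahmand}
{\sc Berahmand, K., Bouyer, A. and Vasighi, M.} (2018). Community detection in complex networks by detecting and expanding core nodes through extended local similarity of nodes. {\em IEEE Transactions on Computational Social Systems} {\bf 5}, 1021--1033.

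\bibitem{bhatia}
{\sc Bhatia, R.} (2007). {\em Positive Definite Matrices.} Princeton: Princeton University Press.

\bibitem{chatterjee}
{\sc Chatterjee, A., Dan, S. and Bhattacharya, B. B.} (2024). Higher-order graphon theory: Fluctuations, degeneracies, and inference. arXiv:2404.13822.

\bibitem{chin}
{\sc Chin, B.} (2026). A first order phase transition for lower tails in sparse random graphs. arXiv:2610.27457.

\bibitem{cgw}
{\sc Chung, F. R. K., Graham, R. L. and Wilson, R. M.} (1989). Quasi-random graphs. {\em Combinatorica} {\bf 9}, 345--362.

\bibitem{efron}
{\sc Efron, B. and Stein, C.} (1981). The jackknife estimate of variance. {\em The Annals of Statistics} {\bf 9}, 586--596.

\bibitem{fang}
{\sc Fang, X. and R\"ollin, A.} (2015). Rates of convergence for multivariate normal approximation with applications to dense graphs and doubly indexed permutation statistics. {\em Bernoulli} {\bf 21}, 2157--2189.

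\bibitem{fgh}
{\sc Feng, Q., Guo, S. and Hu, Z.} (2023). Average Jaccard index of random graphs. arXiv:2311.09804.

\bibitem{grubel}
{\sc Gr\"ubel, R.} (2026). Tests of graph homogeneity, subgraph counts, and quasirandomness. arXiv:2609.02214.

\bibitem{jaccard}
{\sc Jaccard, P.} (1901). Distribution de la flore alpine dans le bassin des Dranses et dans quelques r\'egions voisines. {\em Bulletin de la Soci\'et\'e Vaudoise des Sciences Naturelles} {\bf 37}, 241--272.

\bibitem{jlr}
{\sc Janson, S., {\L}uczak, T. and Ruci\'nski, A.} (2000). {\em Random Graphs.} New York: John Wiley \& Sons.

\bibitem{liben}
{\sc Liben-Nowell, D. and Kleinberg, J.} (2007). The link-prediction problem for social networks. {\em Journal of the American Society for Information Science and Technology} {\bf 58}, 1019--1031.

\bibitem{miasnikof}
{\sc Miasnikof, P., Shestopaloff, A. Y., Bravo, C. and Lawryshyn, Y.} (2023). Statistical network similarity. In {\em Complex Networks and Their Applications XI}, pp. 325--336. Springer.

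\bibitem{mns}
{\sc Mossel, E., Neeman, J. and Sly, A.} (2015). Reconstruction and estimation in the planted partition model. {\em Probability Theory and Related Fields} {\bf 162}, 431--461.

\bibitem{zhao}
{\sc Zhao, Y.} (2017). On the lower tail variational problem for random graphs. {\em Combinatorics, Probability and Computing} {\bf 26}, 301--320.

\end{thebibliography}
\end{document}
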